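# Achieving a Financial Goal with Short Deferred Term Insurance: The Cost of the Waiting Period and of the Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual with constant mortality consumes at a net rate $c\ge0$, invests in a Black–Scholes market with interest rate $r$, and wants to leave at least $f$ at death. She may buy $m$-year deferred $n$-year term life insurance at any time and hold overlapping policies, but she cannot cancel them. For $c\ne rf$, wealth below the safe level and a non-negative premium loading, we find her maximum probability of success to leading order as $m+n\to0$, together with an asymptotically optimal strategy. The loss relative to instantaneous insurance is a sum of two terms. The waiting period costs a multiple of $\sqrt{m\log(1/m)}$. The term costs an amount of order $n\log^{7/4}(1/n)$ if $c<rf$, and $n\log^{5/2}(1/n)$ if $c>rf$. Its exact asymptotic form is given by explicit coefficients and one universal Gaussian sequence. A negative loading permits a third regime, with exponent $3/2$. There our bounds are sharp when either cost dominates, and are otherwise within a factor of two. All three exponents come from the exponent $3/4$ of random up-right matching.

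## 1. Introduction

Many households buy life insurance in order to leave a definite sum. Richard (1975) studied insurance jointly with consumption and investment under expected utility. A later line of work uses a probability as the objective. Young (2004) minimized the probability of lifetime ruin. Bayraktar, Promislow and Young (2014, 2015) maximized the probability of reaching a bequest goal in a riskless market. Bayraktar et al. (2016) solved that problem with consumption and a risky asset, and Liang and Young (2020) added model ambiguity.

The solution of Bayraktar et al. (2016) uses instantaneous insurance, so the death benefit follows every movement of wealth. A real policy lasts for a fixed term and may have a waiting period. Li and Zhang (2023) therefore brought $m$-year deferred $n$-year term insurance into the problem. They used one coverage window, dated from the initial time, and treated deferral only in a riskless market. They left open irreversible purchases, deferral in the presence of income and consumption, and high rates of consumption.

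We treat these three features together, for short contracts. Each policy has its own window, so the state includes the whole recent history of purchases. We do not obtain a closed form for fixed $m$ and $n$. We determine how much probability is lost as $m+n\to0$, optimizing over all investment and purchasing strategies.

The waiting period forces the policyholder to hold a safety margin. The effect of the term is less obvious. The cheapest way to cover a fluctuating need is to buy only the current shortfall. Total purchases then equal the largest sum of needs over times at least $n$ apart, an interval covering duality familiar from capacity scheduling (Veinott and Wagner, 1962). Cut the time axis into periods of length $n$ and stack them. Such a set of times becomes a monotone staircase, and the Brownian increments become a planar noise. The largest amount of noise under a staircase carries the factor $\log^{3/4}$ found by Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). The main work is to show that no adapted choice of investments, or of times at which to give up the goal, avoids this factor.

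Control with delay has been studied by Bayraktar and Egami (2007), Bruder and Pham (2009) and Aïd et al. (2015). Expanding around a frictionless solution is standard for transaction costs (Janeček and Shreve, 2004). Otto, Palmieri and Wagner (2025) and Cheng, Otto and Palmieri (2026) obtained limits for Gaussian problems closely related to our staircase, and the two-scale estimate in our Appendix is in their spirit. We know of no earlier result giving the order of the loss studied here.

Section 2 gives the model, the main theorem and four auxiliary lemmas. Section 3 constructs the strategy. Section 4 bounds the loss of every strategy from below and derives corollaries. Section 5 concludes.

## 2. Purchasing $m$-year deferred $n$-year term life insurance under the stochastic framework

### 2.1. Overlapping policies purchased by single premiums

The force of interest is $r>0$. The risky asset has drift $\mu>r$ and volatility $\sigma>0$, and is driven by a Brownian motion $B$. Put $\vartheta=(\mu-r)/\sigma$. The lifetime $\tau_d$ is exponential with parameter $\lambda$ and independent of the filtration.

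Let $m\ge0$ and $n>0$. A unit policy bought at time $s$ pays one dollar if death occurs in $[s+m,s+m+n)$. As in Li and Zhang (2023), its single premium is
$$K_{m,n}=h\int_m^{m+n}e^{-(r+\lambda)t}\,dt,\qquad h=(1+\theta)\lambda .$$
We allow any loading $\theta>-1$.

A strategy is a pair $(\xi,L)$. Here $\xi/\sigma$ is the amount in the risky asset, which is progressively measurable and locally square integrable. The process $L$ records cumulative purchases. It is adapted, right-continuous, non-decreasing and zero at negative times. The cover in force and the wealth are
$$D_t=L_{t-m}-L_{t-m-n},\qquad dW_t=(rW_t+\vartheta\xi_t-c)\,dt+\xi_t\,dB_t-K_{m,n}\,dL_t,$$
with $W_{0-}=w$. Let $\tau_0=\inf\{t:W_t\le0\}$. The probability of success is
$$\Psi=\mathbf P(\tau_d<\tau_0,\ W_{\tau_d}+D_{\tau_d}\ge f)=\mathbf E\int_0^{\tau_0}\lambda e^{-\lambda t}\mathbf 1_{\{W_t+D_t\ge f\}}\,dt .$$
Its supremum over all strategies is denoted by $\Phi_{m,n}(w)$.

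**Remark.** The income process $a\,dt+l\,dB_t$ in Model II of Li and Zhang (2023) is covered by replacing $\xi$ with $\xi+l$ and $c$ with $c-a+\vartheta l$. We require this net rate to be non-negative.

### 2.2. Instantaneous insurance

Let $\Phi$ be the maximum probability when cover can be changed freely and costs $h$ per unit time. We use the following results of Bayraktar et al. (2016, Lemma 2.1 and Sections 3–5).

- The safe level $w_s$ equals $(c+hf)/(r+h)$ if $c\le rf$, and $c/r$ otherwise. The function $\Phi$ is continuous, $\Phi(0)=0$, and $\Phi=1$ on $[w_s,\infty)$.
- On $(0,w_s)$, $\Phi$ is $C^2$ with $\Phi'>0>\Phi''$. If $c>0$, this holds on $[0,w_s)$.
- Near $w_s$, $1-\Phi(v)$ is a multiple of a power of $w_s-v$ with exponent greater than one. If $c=0$, then near $0$, $\Phi(v)$ is a multiple of a power of $v$ with exponent in $(0,1)$.
- With
$$x(v)=(f-v)^+,\qquad p=h\Phi',\qquad g=\lambda-px,\qquad \nu=-\vartheta\Phi'/\Phi'',$$
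the control equation is
$$\lambda\Phi=(rv-c)\Phi'+g^++\tfrac12\vartheta\nu\Phi'. \tag{2.1}$$

It follows that $\nu$ is Lipschitz on $[0,w_s]$ and $\nu(w_s)=0$. We extend it by constants outside this interval.

The buy level is $w_b=\inf\{v>0:g(v)\ge0\}$. It is less than $f\wedge w_s$, and it is positive if $c=0$. Since $g'>0$ on $(0,f\wedge w_s)$, a positive buy level is a simple zero of $g$. Optimal wealth satisfies
$$dW^*=\beta(W^*)\,dt+\nu(W^*)\,dB,\qquad \beta(v)=rv-c+\vartheta\nu(v)-hx(v)\mathbf 1_{\{v>w_b\}},$$
and is killed at $0$. It never reaches $w_s$, and it never reaches $0$ if $c=0$.

Fix $W_0^*=w\in(0,w_s)$. Let $\ell^v_t$ be the continuous occupation density of $W^*$, so that $\int_0^t\varphi(W^*)\,ds=\int\varphi(v)\ell_t^v\,dv$. Put
$$G(v)=\mathbf E\int_0^\infty e^{-\lambda t}\,d\ell^v_t .$$

### 2.3. The maximum probability

For independent standard Brownian motions $B_j$, define
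$$\gamma_k=\frac1{\sqrt k}\,\mathbf E\max_{0\le u_1\le\dots\le u_k\le1}\sum_{j=1}^kB_j(u_j),\qquad \Gamma(s)=\max_{k\le s\vee1}\gamma_k,\qquad \Sigma_i=\int_1^{1/n}\Gamma(s)^i\,\frac{ds}s .$$
Put
$$d_m=\sqrt{m\log(1/m)},\qquad d_0=0,\qquad \alpha=\int_{w_b}^{f\wedge w_s}p\,\nu\,G\,dv .$$
Define $e_n$ and $\kappa$ by the following table.

| Case | Condition | $e_n$ | Order of $e_n$ | $\kappa$ |
|---|---|---|---|---|
| (i) | $c<rf$, $w_b=0$ | $n\,\Gamma(1/n)^2$ | $n\log^{3/2}(1/n)$ | $\frac14\int_0^{w_s}p\nu^2G/x\,dv$ |
| (ii) | $c<rf$, $w_b>0$ | $n\Sigma_1$ | $n\log^{7/4}(1/n)$ | $(p\nu^2G)(w_b)/\sqrt{8\pi}$ |
| (iii) | $c>rf$ | $n\Sigma_2$ | $n\log^{5/2}(1/n)$ | $(p\nu^2G)(f)/8$ |

Both $\alpha$ and $\kappa$ are positive and finite. Case (i) requires $\theta<0$ (Bayraktar et al., 2016, Section 4).

**Theorem 2.1.** *Let $c\ge0$, $c\ne rf$ and $0<w<w_s$. As $m+n\to0$, in cases (ii) and (iii),*
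$$\Phi(w)-\Phi_{m,n}(w)=(1+o(1))\,(\alpha d_m+\kappa e_n).$$
*In case (i),*
$$(1-o(1))\max(\alpha d_m,\kappa e_n)\le\Phi(w)-\Phi_{m,n}(w)\le(1+o(1))\,(\alpha d_m+\kappa e_n).$$
*No relation between $m$ and $n$ is assumed.*

### 2.4. Auxiliary lemmas

Write $\varepsilon=m+n$ and $\Lambda=\log(1/n)$. Limits are taken along an arbitrary sequence with $\varepsilon\to0$. Constants $C$ do not depend on $m$ or $n$. A *period* is an interval $[jn,(j+1)n)$, and a *grid interval* is a union of consecutive periods. A set of times is *separated* if its points are at least $n$ apart.

**Lemma 2.2.** *As $k\to\infty$, $\gamma_k\asymp\log^{3/4}k$ and $\Gamma(k\log^2k)/\gamma_k\to1$.*

The proof is in the Appendix. The orders in the table follow from this lemma.

Next we spread each single premium over its coverage window. Let $h'=K_{m,n}/\int_m^{m+n}e^{-rt}dt$, so that $he^{-\lambda\varepsilon}\le h'\le h$. The prepaid premium is
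$$U_t=h'\int_{[0,t]}\int_t^\infty e^{-r(s-t)}\mathbf 1_{\{u+m\le s<u+m+n\}}\,ds\,dL_u .$$
Then $V=W+U$ is continuous, $V_0=w$, and
$$dV=(rV+\vartheta\xi-c-h'D)\,dt+\xi\,dB,\qquad 0\le U_t\le h\int_t^{t+\varepsilon}D_s\,ds. \tag{2.2}$$

Let $\tau_V\ge\tau_0$ be the first zero of $V$, and let $A=\{t:V_t+D_t\ge f\}$. With all functions evaluated at $V_t$, define the *regret rate*
$$R_t=\tfrac12|\Phi''|(\xi_t-\nu)^2+(g^+-g\mathbf 1_A)+p\,(D_t-x\mathbf 1_A). \tag{2.3}$$
We take $\Phi''=0$ on $[w_s,\infty)$. All three terms are non-negative. Put
$$\mathcal R(O)=\mathbf E\int_0^{\tau_V}e^{-\lambda t}R_t\mathbf 1_{\{V_t\in O\}}\,dt .$$

**Lemma 2.3.** *For every strategy and every stopping time $\tau\le\tau_V$,*
$$\Phi(w)=\mathbf E\,e^{-\lambda\tau}\Phi(V_\tau)+\mathbf E\int_0^\tau e^{-\lambda t}\Big[\tfrac12|\Phi''|(\xi-\nu)^2+g^++h'\Phi'D\Big]dt. \tag{2.4}$$
*Consequently $\mathcal R(\mathbb R)\le\Phi(w)-\Psi+C\varepsilon$.*

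*Proof.* The derivative $\Phi'$ is locally absolutely continuous on $(0,\infty)$, so Itô's formula applies. Together with (2.1), it gives (2.4) at localizing times. Since $\Phi$ is bounded and the bracket is non-negative, the localization can be removed.

The bracket is at least $e^{-\lambda\varepsilon}(R_t+\lambda\mathbf 1_A)$. Also $\Psi\le\mathbf E\int_0^{\tau_V}\lambda e^{-\lambda t}\mathbf 1_A\,dt$, because $W\le V$. Hence $\mathcal R(\mathbb R)+\Psi\le e^{\lambda\varepsilon}\Phi(w)$. ∎

Fix $T<\infty$ and a compact interval $\mathcal K\subset[0,w_s)$ with $w$ in its interior. If $c=0$, require $0\notin\mathcal K$. Let $\hat\tau$ be the smaller of $T$ and the first time $V$ reaches an endpoint of $\mathcal K$. Up to $\hat\tau$,
$$dV=b\,dt+\nu(V)\,dB+dP, \tag{2.5}$$
where
$$b=rV-c+\vartheta\nu-h'(D\wedge2f),\qquad dP=(\xi-\nu)(dB+\vartheta\,dt)-h'(D-2f)^+dt .$$
Here $b$ is bounded and $(\xi-\nu)^2+(D-2f)^+\le CR$. We start $P$ at zero and stop it at $\hat\tau$.

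Let $\hat\beta,\hat\nu$ agree with $\beta,\nu$ on $\mathcal K$ and be extended by constants. Let $\hat W$ be the corresponding diffusion.

**Lemma 2.4.** *Suppose $\Delta=\mathbf E\int_0^{\hat\tau}R\,dt\to0$. There are continuous adapted processes $V^\circ$, with uniformly bounded drift and volatility, whose laws on $[0,T]$ converge in total variation to that of $\hat W$, and such that*
$$\sup_{t\le\hat\tau}|V_t-V^\circ_t|=O_{\mathbf P}(\sqrt\Delta).$$
*If $P=0$, then $V^\circ=V$ up to $\hat\tau$.*

*Proof.* Solve $dV^\circ=b\,dt+\hat\nu(V^\circ)\,dB$, $V_0^\circ=w$, up to $\hat\tau$. Afterwards follow the equation of $\hat W$.

Doob's inequality gives $\mathbf E\sup|P|\le C\sqrt\Delta$. Stop when $|P|$ reaches $y\sqrt\Delta$, which happens with probability at most $C/y$. Up to that time, Gronwall's lemma gives $\mathbf E\sup|V-V^\circ|^2\le Cy^2\Delta$. This proves the distance bound. The last assertion is pathwise uniqueness.

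If $|V-w_b|\ge\delta$, then (2.3) gives $|b-\beta(V)|\le C_\delta R+C\varepsilon$. By Tanaka's formula, $V^\circ$ spends expected time $O(\delta)$ within $2\delta$ of $w_b$. Therefore
$$\mathbf E\int_0^{\hat\tau}(b-\hat\beta(V^\circ))^2\,dt\to0 .$$
The Girsanov density that changes the drift to $\hat\beta(V^\circ)$ thus tends to $1$ in $L^1$. Uniqueness in law for $\hat W$ completes the proof. ∎

When $w_b$ is interior to $\mathcal K$, we also use
$$Z=\int_{w_b}^{\hat W}\frac{dv}{\hat\nu(v)} . \tag{2.6}$$
This is a Brownian motion with bounded drift, so its law on $[0,T]$ is equivalent to Wiener measure. Until $\hat W$ leaves $\mathcal K$, the local time of $Z$ at $0$ is $\nu(w_b)\ell^{w_b}$. Under Wiener measure, positive excursions longer than $s$ arrive at Poisson rate $(2\pi s)^{-1/2}$ in local time (Revuz and Yor, 1999, Chapter XII).

Finally we introduce the staircase. Let $I=[s_0,s_*]$ have length $(k-1+\rho)n$, with $k\ge1$ an integer and $0<\rho\le1$. A *chain* in $I$ is a separated set
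$$s_j=s_0+(j-1+u_j)n,\qquad 0\le u_1\le\dots\le u_k\le\rho .$$
For a function $X$, define
$$\mathcal E(X;I)=\sup_u\Big[\sum_{j=1}^kX(s_j)-\frac1n\int_IX\,ds-(1-\rho)X(s_*)\Big].$$
The bracket equals $\int H_u\,dX$, where
$$H_u(s)=\Big(\frac{s-s_0}n-\#\{j\ge1:s_j<s\}\Big)\mathbf 1_{(s_0,s_*]}(s),\qquad |H_u|\le1 .$$
The functional $\mathcal E$ is convex and is unchanged by adding a constant to $X$. If $\rho=1$, averaging over $u_1=\dots=u_k$ shows that $\mathcal E\ge0$.

For Brownian motion, $\mathcal E$ has mean $\gamma_k\sqrt{k\rho n}$. By Gaussian concentration, it is sub-Gaussian about this mean with variance parameter $|I|$.

**Lemma 2.5.** *Let $N=\int\eta\,dB$, let $I$ be deterministic, and let $y>0$.*

*(a) If $|\eta|\le\nu_1$, then*
$$\mathbf P\big(\mathcal E(N;I)>\nu_1(\gamma_k+y)\sqrt{|I|}\big)\le e^{-y^2/2}.$$

*(b) Suppose $0<\nu_0\le\eta\le\nu_1$. Let $A$ be a progressive set containing $[T,\infty)$. Put $a(t)=|A\cap[0,t]|$ and $\iota(s)=\inf\{t:a(t)>s\}$. For $\Theta\ge1$,*
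$$\mathbf P\Big(\mathcal E(N\circ\iota;I)<\nu_0\gamma_k\sqrt{k\rho n}-2\nu_1y\sqrt{\Theta|I|},\quad \iota(s_*)-\iota(s_0)\le\Theta|I|\Big)\le2e^{-y^2/2}.$$

*Proof.* Add an independent Brownian motion $\tilde B$ to the space.

(a) The process $N+\int\sqrt{\nu_1^2-\eta^2}\,d\tilde B$ is $\nu_1$ times a Brownian motion. Its conditional mean given the original space is $N$. By Jensen's inequality, the positive exponential moments of $\mathcal E(N;I)$ are at most those for $\nu_1B$. Chernoff's bound gives the claim. This is a mean comparison in the sense of Hajek (1985).

(b) Put
$$M=\int\mathbf 1_A\Big(\frac{\nu_0}\eta\,dB+\sqrt{1-\nu_0^2/\eta^2}\,d\tilde B\Big),\qquad N'=N-\nu_0M .$$
Then $\langle M\rangle=a$, $\langle M,N'\rangle=0$ and $d\langle N'\rangle\le\nu_1^2dt$. In particular $B'=M\circ\iota$ is a Brownian motion. For a fixed chain $u$, the bracket in $\mathcal E(N\circ\iota;I)$ equals
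$$\nu_0\int H_u\,dB'+S_u,\qquad S_u=\int H_u(a(t))\,dN'_t .$$
The quadratic variation $\langle S_u\rangle$ is at most $\nu_1^2(\iota(s_*)-\iota(s_0))$, which is bounded.

For $z>0$, the variable $\exp(-zS_u-z^2\langle S_u\rangle/2)$ is therefore a probability density. Under this density $M$ remains a local martingale with the same quadratic variation, so $B'$ remains a Brownian motion. Hence the density has conditional mean one given $B'$.

Choose a $B'$-measurable chain $u^*$, with countably many possible values, that attains $\mathcal E(B';I)$ to any prescribed accuracy. The exponential still has mean one when $u=u^*$. Chernoff's bound now gives
$$\mathbf P\big(S_{u^*}<-\nu_1y\sqrt{\Theta|I|},\ \iota(s_*)-\iota(s_0)\le\Theta|I|\big)\le e^{-y^2/2}.$$
Combine this with the lower tail bound for $\mathcal E(B';I)$, and let the error in the choice of $u^*$ tend to zero. ∎

## 3. The purchasing and investment strategy

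For $m>0$, mollify $\nu$ and add a constant to obtain a smooth $\nu_m$ with
$$\sup_{|v'-v|\le m^{1/4}}\nu(v')\le\nu_m(v)\le\nu(v)+Cm^{1/4},\qquad|\nu_m'|\le C,\qquad|\nu_m''|\le Cm^{-1/4}.$$
For a large constant $C_0$, put
$$F(v)=f-v+d_m\nu_m(v)+C_0\varepsilon,\qquad Y_t=F(V_t).$$
The term with $\nu_m$ is omitted when $m=0$.

If $w_b=0$, let $\chi_t=1$ for $t\ge0$. Otherwise let $\chi=1$ on the period $[jn,(j+1)n)$ exactly when $j\ge1$ and $V>w_b$ throughout $[(j-1)n,jn]$. At all other times let $\chi=0$. The strategy is
$$\xi_t=\nu(V_t),\qquad X_t=\chi_t\,(Y_t^+\wedge2f),\qquad L_t=\sup_{0\le s\le t}(L_{s-n}+X_s). \tag{3.1}$$
Thus the policyholder invests as she would with instantaneous insurance. She buys just enough to keep $Q_t=L_t-L_{t-n}$ at or above the target $X_t$. Her cover is $D_t=Q_{t-m}$.

**Proposition 3.1.** *Under the assumptions of Theorem 2.1, the strategy (3.1) satisfies, in all three cases,*
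$$\Phi(w)-\Psi\le(1+o(1))(\alpha d_m+\kappa e_n).$$

We begin with the deterministic properties of the purchasing rule.

**Lemma 3.2.** *We have $X_t\le Q_t\le\sup_{(t-n,t]}X$. For a grid interval $I=[t_0,t_1)$,*
$$\frac1n\int_I(Q-X)\,dt\le\sup_{(t_0-n,t_0]}X+\sup_{S\subset I\ \mathrm{separated}}\sum_{s\in S}X_s-\frac1n\int_IX\,dt. \tag{3.2}$$

*Proof.* The first assertion follows from (3.1), since $L$ is non-decreasing. By induction, $L_t$ is the supremum of $\sum_SX$ over separated sets $S\subset[0,t]$. Finally,
$$\int_IQ\,dt=\int_{t_1-n}^{t_1}L\,dt-\int_{t_0-n}^{t_0}L\,dt\le n(L_{t_1-}-L_{t_0-})+nQ_{t_0}.$$
The increment of $L$ on the right is at most the supremum over $S$ in (3.2). ∎

In particular $D\le2f$ and $U\le2hf\varepsilon$. On each period, $\chi$ is known at the start, and $D$ is a non-anticipating functional of $V$ that is Lipschitz in the uniform norm. So (2.2) and (3.1) have a unique strong solution.

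***Proof of Proposition 3.1.*** **Step 1: stopping.** Let $\tau_*$ be the exit time of $V$ from $(0,w_s)$. Up to $\tau_*$, the processes $V$ and $Y$ have bounded drift and volatility. The bounds for $V$ do not depend on $C_0$.

Let $\omega=C\sqrt{\varepsilon\log(1/\varepsilon)}$. Let $\tau$ be the earliest of $\tau_*$, the time $\lambda^{-1}\log(1/\varepsilon)$, and the first time the oscillation of $V$ over the preceding $3\varepsilon$ units of time reaches $\omega$. For large $C$, the last alternative has probability at most $\varepsilon$.

The process $V$ does not reach $w_s$ by time $\tau$. Indeed, when $V_t$ is close to $w_s$ we have $\chi_{t-m}=1$. If $c<rf$ and $C_0$ is large, this gives
$$h'D_t\ge h'(f-w_s+C_0\varepsilon)\ge h(f-w_s)=rw_s-c .$$
If $c>rf$, then $rw_s-c=0$. In both cases the drift is at most $\vartheta\nu(V_t)$. Since $\nu(v)\le C(w_s-v)$, the process $\log(w_s-V)$ cannot reach $-\infty$ in finite time.

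Up to $\tau$, if any of $U_t,D_t,Q_t,\chi_{t-m}$ is positive, then $V_t\ge w_b-\omega$. On this range $p$ is bounded and uniformly continuous. If $\tau_0\le\tau$, then $V_{\tau_0}\le U_{\tau_0}\le C\varepsilon$. When $c=0$, this forces $U_{\tau_0}=0$. When $c>0$, $\Phi$ is Lipschitz. Hence
$$\mathbf E\,e^{-\lambda(\tau\wedge\tau_0)}\Phi(V_{\tau\wedge\tau_0})\le C\varepsilon .$$

Put $A'=\{t:W_t+D_t\ge f\}\subset A$. By (2.4),
$$\Phi(w)-\Psi\le C\varepsilon+\mathbf E\int_0^\tau e^{-\lambda t}\big(g^++pD-\lambda\mathbf 1_{A'}\big)dt. \tag{3.3}$$
We extended the integral from $\tau\wedge\tau_0$ to $\tau$, which is allowed because the integrand is at least $R_t\ge0$.

**Step 2: occupation and excursion bounds.** Let $\varphi\ge0$ be supported in a fixed compact subset of $(0,w_s)$. If $w_b>0$, let $N_j(s)$ count the components of $\{t<\tau_*:V_t>w_b\}$ that start in $[j,j+1)$ and have length at least $s$. For $s\le1$, we claim
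$$\Big\|\int_j^{j+1}\varphi(V_t)\mathbf 1_{\{t<\tau_*\}}dt\Big\|_{2}\le C\int\varphi\,dv,\qquad\|N_j(s)\|_{2}\le\frac C{\sqrt s}. \tag{3.4}$$

Tanaka's formula bounds the expected local time gained in a bounded time interval, conditionally at any stopping time. This gives the first bound for conditional first moments.

For the second, consider successive visits to $w_b$, each being the first visit at least $s$ after the previous one. Their number in $[j,j+1)$ is at least $N_j(s)-1$. After each visit, with conditional probability at least $1/2$, $V$ stays within $C\sqrt s$ of $w_b$ for time $s$. For small $s$, the expected time in this strip is $O(\sqrt s)$. So the expected number of visits is $O(s^{-1/2})$, again conditionally at any stopping time. For $s$ bounded away from zero the bound is trivial.

In both cases, expanding the square and conditioning at the earlier time gives the second moment.

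**Step 3: splitting the loss.** With $\chi'=\chi_{t-m}$, the integrand in (3.3) is
$$(g^+-g\chi')+\lambda(\chi'-\mathbf 1_{A'})+p\,(X_{t-m}-\chi'x)+p\,(Q-X)_{t-m}. \tag{3.5}$$

After time $3\varepsilon$, the first term vanishes unless $w_b>0$ and $|V_t-w_b|\le\omega$. By (3.4), it contributes $O(\omega^2)=o(d_m+e_n)$.

Suppose $\chi'=1$ and $t\notin A'$. If $C_0$ is large, the martingale part of $V$ must have fallen by more than $d_m\nu_m(V_{t-m})$ during $[t-m,t]$. Its volatility is at most $\nu_m(V_{t-m})$ until $V$ has moved by $m^{1/4}$. By the exponential martingale inequality, the probability of such a fall is at most $e^{-d_m^2/2m}+O(m)=O(\sqrt m)$. When $m=0$ it is zero. So the second term contributes at most $O(\sqrt m)$.

For the third term, use
$$X_{t-m}-\chi'x(V_t)\le\chi'\Big[(d_m\nu_m(V_{t-m})+C_0\varepsilon)\mathbf 1_{\{Y_{t-m}>0\}}+|V_t-V_{t-m}|\Big].$$
By (3.4), shrinking neighbourhoods of $w_b$ and $f$ are negligible. The contribution is thus at most $d_m\mathbf E\,\Xi_1+o(d_m+e_n)$, where
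$$\Xi_1=\int_0^{\tau_*}e^{-\lambda t}(p\nu\mathbf 1_{[w_b,f]})(V_t)\,dt .$$

After a shift of time, the fourth term contributes at most
$$\mathbf E\int_0^\tau e^{-\lambda t}(p(V_t)+o(1))(Q_t-X_t)\,dt. \tag{3.6}$$

**Step 4: the surplus cover.** With probability at least $1-n^2$, every grid interval $I\subset[0,\tau]$ of length at most one satisfies
$$\mathcal E(Y;I)\le\Big[\sup_I\nu(V)\;\Gamma(|I|/n)+o(\Lambda^{3/4})\Big]\sqrt{|I|},\qquad\operatorname{osc}_IY\le C\sqrt{\Lambda|I|}. \tag{3.7}$$
To see this, truncate the volatility of $Y$ at each multiple of $n$ in a bounded range. Apply Lemma 2.5(a) with $y=C\sqrt\Lambda$, and take a union bound over polynomially many intervals and levels. The drift adds at most $C|I|$. The oscillation bound is the exponential martingale inequality. The exceptional event contributes $O(n^2)$ to (3.6).

Divide time into successive blocks. A block starting at the grid time $t_0$, with $y=Y_{t_0}$, consists of

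- one period, if $y<\sqrt n\Lambda$;
- $\lfloor y^2\Lambda^{-5/4}/n\rfloor$ periods, otherwise.

End the last block at the last grid time before $\tau$. The remaining fraction of a period costs $O(n)$.

Blocks of the first kind occur only in case (iii). On them, Lemma 3.2 and (3.7) give
$$Q_t\le C\sqrt n\Lambda\,\mathbf 1_{\{|Y_t|\le2\sqrt n\Lambda\}} .$$
By (3.4), they contribute $O(n\Lambda^2)=o(e_n)$.

On a block $I$ of the second kind, $Y=(1+o(1))y$ and $V=V_{t_0}+o(1)$. Let $J\subset I$ be a maximal interval on which $\chi=1$, and put
$$z_J=\nu(V_{t_0})\Gamma(|J|/n)+o(\Lambda^{3/4}).$$
A separated subset $S$ of $J$ has at most one point in each period. Suppose it leaves $j$ periods empty. The occupied periods then form at most $j+1$ runs, and $S$ is a chain on each run. By (3.7) and the Cauchy–Schwarz inequality,
$$\begin{aligned}\sum_SX-\frac1n\int_JX\,dt&\le z_J\sqrt{(j+1)|J|}-(1-o(1))\,yj\\&\le z_J\sqrt{|J|}+(1+o(1))\frac{z_J^2|J|}{4y}.\end{aligned} \tag{3.8}$$

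At most two intervals $J$ touch an end of $I$. Their terms $z_J\sqrt{|J|}$, and the first term of (3.2), add up to $O(y\Lambda^{1/8})$. This is $o(\Lambda^{3/2})|I|/y$ for a complete block. For the last block it contributes $o(e_n)$.

Every other $J$ corresponds to its own component of $\{V>w_b\}$, whose length lies between $|J|$ and $|J|+2n$. If such a $J$ exists, then $V_{t_0}=w_b+o(1)$.

Define
$$\varphi_n=\frac{p\nu^2\,\Gamma(F^2/n)^2}{4F}\mathbf 1_{\{F\ge\sqrt n\}},\qquad\psi_n(s)=\Gamma(s/n)\sqrt s\;\mathbf 1_{\{s\ge n\}} .$$
Let $\mathcal N(s)$ be the number of components of $\{t<\tau_*:V_t>w_b\}$ of length at least $s$, each weighted by $e^{-\lambda t}$ at its starting time. Summing (3.2) and (3.8) over the blocks shows that (3.6) is at most $e_n\mathbf E\,\Xi_2+o(e_n)$, where
$$\Xi_2=\frac n{e_n}\Big[\int_0^{\tau_*}e^{-\lambda t}\varphi_n(V_t)\,dt+(p\nu)(w_b)\int_{[n,1]}\mathcal N(s)\,d\psi_n(s)\Big].$$
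The last term is omitted if $w_b=0$.

Here the errors are controlled by (3.4). The expected discounted integral of $Y^{-1}\mathbf 1_{\{Y\ge\sqrt n\}}$ is $O(1)$ in cases (i) and (ii), and $O(\Lambda)$ in case (iii). The expected discounted sum of $\sqrt{|J|}$ over the interior intervals is $O(\Lambda)$.

**Step 5: passing to the limit.** Integration by parts gives
$$\int_{[n,1]}s^{-1/2}\,d\psi_n(s)=\Gamma(1/n)+\tfrac12\Sigma_1=(\tfrac12+o(1))\Sigma_1. \tag{3.9}$$
For fixed $s_1>0$, the part of this integral over $[s_1,1]$ is $o(\Sigma_1)$. By Lemma 2.2, the function $n\varphi_n/e_n$ behaves as follows.

- In case (i), it tends uniformly to $p\nu^2/(4x)$.
- In case (ii), it tends uniformly to zero.
- In case (iii), it tends uniformly to zero away from $f$. The substitution $s=F^2/n$ shows that its integral tends to $(p\nu^2)(f)/8$.

By (3.4), the parts of $\Xi_1$ and $\Xi_2$ coming from $[j,j+1)$ have $L^2$ norm at most $Ce^{-\lambda j}$. In particular, the integral in (3.3) tends to zero. Before $\hat\tau$ the rate $R$ is bounded, and $\mathbf P(\tau<\hat\tau)\to0$. Thus Lemma 2.4 applies, with $P=0$.

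Truncate the two functionals at $\hat\tau$. By convergence in total variation, their limits in law can be computed with $\hat W$ in place of $V$. The occupation density is continuous, and (2.6) gives
$$\sqrt s\,\mathcal N(s)\longrightarrow\frac{\nu(w_b)}{\sqrt{2\pi}}\int_0^{\hat\tau}e^{-\lambda t}\,d\ell_t^{w_b}\qquad(s\to0).$$
The $L^2$ bounds give convergence of the means. In view of (3.9) and the list above, the limiting means are at most $\alpha$ and $\kappa$. In case (iii) we also use $\Sigma_1=o(\Sigma_2)$.

It remains to remove the truncation. If $c>0$, take $0$ as the left endpoint of $\mathcal K$. The expected remainder is at most
$$Ce^{-\lambda T}+C\,\mathbf P(\hat\tau<T,\ V_{\hat\tau}\ne0)^{1/2}+o(1).$$
This becomes arbitrarily small if we take $T$ large and then enlarge $\mathcal K$. Hence $\limsup\mathbf E\,\Xi_1\le\alpha$ and $\limsup\mathbf E\,\Xi_2\le\kappa$. ∎

## 4. The loss under an arbitrary strategy

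**Proposition 4.1.** *Under the assumptions of Theorem 2.1, consider any sequence of strategies with $m+n\to0$.*

*(1) If $m>0$ and $\mathcal R(\mathbb R)=O(d_m)$, then for every open interval $O\subset(w_b,f\wedge w_s)$,*
$$\liminf\mathcal R(O)/d_m\ge\int_Op\nu G\,dv .$$

*(2) If $\mathcal R(\mathbb R)=O(e_n)$, then $\liminf\mathcal R(O)/e_n\ge\kappa$. Here $O=(0,w_s)$ in case (i), $O$ is any neighbourhood of $w_b$ in case (ii), and $O$ is any neighbourhood of $f$ in case (iii).*

Throughout the proof, take $\mathcal K\subset(0,w_s)$, $T>1$ and $V^\circ$ as in Lemma 2.4. Let $\mathcal K'$ be a compact interval in the interior of $\mathcal K$, with $w$ in its interior. Let $\tau^\circ$ be the smaller of $T-1$ and the exit time of $V^\circ$ from $\mathcal K'$. Then $\mathbf P(\tau^\circ<\hat\tau)\to1$.

Each argument produces a bound in terms of $W^*$ up to the corresponding exit time. We then let $T\to\infty$ and $\mathcal K'\uparrow(0,w_s)$, and use monotone convergence.

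### 4.1. The waiting period

***Proof of Proposition 4.1(1).*** Fix a compact interval $O'\subset O\cap\mathcal K'$ and a small $\delta>0$. We measure sets by $dt\otimes d\mathbf P$. Let
$$\mathcal U=\{t<\tau^\circ\wedge\hat\tau,\ V_t\in O'\},\qquad\zeta_t=B_{t+m}-B_t .$$
Outside a subset of $\mathcal U$ of measure $O(d_m)$, we have $t+m<\hat\tau$ and
$$|V_{t+m}-V_t|\le2m^{1/4},\qquad|V_{t+m}-V_t-\nu(V_t)\zeta_t|\le\sqrt m,\qquad t+m\in A. \tag{4.1}$$

Indeed, by the inequalities of Doob and Markov and by Fubini's theorem, $P$ oscillates by more than $\sqrt m/3$ on $[t,t+m]$ only on a set of measure $O(\Delta)$. The rest of (2.5) moves by more than $m^{1/4}$ with probability $O(m)$. Outside these sets, the integrand of $\int_t^{t+m}(\nu(V_s)-\nu(V_t))\,dB_s$ is at most $Cm^{1/4}$. After truncation at this level, the integral exceeds $\sqrt m/3$ in absolute value with probability $O(\sqrt m)$. Finally, $t+m\notin A$ would give $R_{t+m}\ge g(V_{t+m})\ge1/C$, which happens on a set of measure $O(\Delta)$.

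The cover $D_{t+m}$ is known at time $t$. So membership of
$$\mathcal U'=\mathcal U\cap\{D_{t+m}<f-V_t+(1-\delta)\nu(V_t)d_m\}$$
is independent of $\zeta_t$. On $\mathcal U'$, the inequality $\zeta_t<-(1-\delta/2)d_m$ contradicts (4.1) for small $m$. This inequality has probability $m^{(1-\delta/2)^2/2+o(1)}$, which is much larger than $d_m$. Hence the measure of $\mathcal U'$ tends to zero.

Also $\mathbf P(|\zeta_t|>\delta d_m/2)\to0$. On $\mathcal U$, outside a set of measure $o(1)$, we therefore have $V_{t+m}\in O$ and
$$R_{t+m}\ge p(V_{t+m})(V_{t+m}+D_{t+m}-f)\ge(1-2\delta)\,(p\nu)(V_t)\,d_m .$$
Integrate against $e^{-\lambda t}$ and apply Lemma 2.4. Then let $\delta\to0$, remove the localization, and let $O'\uparrow O$. ∎

### 4.2. The term

Now assume $\mathcal R(\mathbb R)=O(e_n)$. Replace $A$ by $A\cup[\hat\tau,\infty)$, and define the clock $a$ and its inverse $\iota$ as in Lemma 2.5(b). Before $\hat\tau$, this clock runs only while $V+D\ge f$.

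The map $\iota$ takes separated sets to separated sets. Since $D$ is right-continuous, $\iota$ takes its values in $A$. For a clock interval $I=[s_0,s_*]$, call $\hat I=[\iota(s_0),\iota(s_*)]$ its *span*.

**Lemma 4.2.** *Let $J$ be an interval, and suppose its enlargement $J^+$ by $n$ on each side lies in $[0,\hat\tau)$. For every separated $S\subset J\cap A$,*
$$\int_{J^+}D\,dt\ge n\sum_Sx(V),\qquad\int_{J^+}R\,dt\ge\inf_{J^+}p(V)\Big[n\sum_Sx(V)-\int_{J^+\cap A}x(V)\,dt\Big].$$

*Proof.* No policy is in force at two points of $S$. A policy in force at one of them is in force for time $n$ inside $J^+$. As $D\ge x(V)$ on $A$, this proves the first inequality. The second follows from the last term of (2.3). ∎

Let $\mathcal P(I)$ be the sum of the oscillations of $P\circ\iota$ over the closed clock periods that meet $I$. Write $\mathcal P=\mathcal P([0,T])$.

**Lemma 4.3.** *We have $n\mathbf E\mathcal P=o(e_n)$. For fixed $\Theta\ge1$, the following hold with probability tending to one.*

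*(a) $\int_0^{\hat\tau}R\,dt\le n\Lambda^3$ and $\sup_{t\le\hat\tau}|V_t-V_t^\circ|\le\sqrt n\Lambda^2$. Moreover $\operatorname{osc}_JV^\circ\le C\sqrt{\Lambda|J|}$ for all $J\subset[0,T]$ with $n\le|J|\le1$.*

*(b) Let $I$ be any clock interval with endpoints in $(n/\lceil1/n\rceil)\mathbb Z$ and $n\le|I|\le1$. If $\hat I\subset[0,\hat\tau)$ and $|\hat I|\le\Theta|I|$, then*
$$\mathcal E(-V\circ\iota;I)\ge\inf_{\hat I}\nu(V)\;\gamma_k\sqrt{k\rho n}-C\sqrt{\Lambda|I|}-C\mathcal P(I).$$

*Proof.* Apply Doob's inequality between the stopping times $\iota(jn)$, and then the Cauchy–Schwarz inequality over the $O(1/n)$ periods. This gives $\mathbf E\mathcal P\le C\sqrt{\Delta/n}$. Thus $n\mathbf E\mathcal P=O(\sqrt{ne_n})=o(e_n)$.

Part (a) follows from Markov's inequality, Lemma 2.4 and the exponential martingale inequality.

For (b), use (2.5). For any chain, the drift $b$ contributes at most $C|\hat I|$. The contribution of $P$ is a sum of $k$ differences, each between a value and an average of $P\circ\iota$ on an interval of length at most $n$. It is therefore at most $C\mathcal P(I)$.

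For the remaining term, apply Lemma 2.5(b) to $-B$, with $\eta=\nu(V)\vee\nu_0$ and $y=C\sqrt\Lambda$. Take a union bound over the polynomially many intervals and over $\nu_0\in n\mathbb N$ in a bounded range. ∎

We work on the event of Lemma 4.3.

#### 4.2.1. Cases (i) and (iii)

***Proof of Proposition 4.1(2) in these cases.*** Fix a small $\delta>0$ and a level $v_0\in(w_b,f\wedge w_s)$. In case (iii), require $[v_0,f]\subset O$. Put $O_n=[v_0,f-n^{1/2-\delta}]$.

Construct successive blocks as follows. Wait for the next time $t<\tau^\circ$ with $V_t^\circ\in O_n$. Put $y=f-V^\circ_t$ and take $J=[t,t+y^2\Lambda^{-5/4}]$. These blocks have disjoint interiors and cover $\{t<\tau^\circ:V^\circ_t\in O_n\}$.

By Lemma 4.3(a), each block ends before $\hat\tau$. On it, $V\in O$ and $x(V)=(1+o(1))y$, while $p$ and $\nu$ are constant up to factors $1+o(1)$. Write $\Gamma_y=\Gamma(y^2/n)$, which is of order $\Lambda^{3/4}$. We claim
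$$\int_JR\,dt\ge(1-4\delta)\,n\,\frac{p\nu^2\Gamma_y^2}{4y}\,|J|-Cn\mathcal P(a(J)). \tag{4.2}$$

If $|J\setminus A|>\delta|J|$, the left side is at least $\delta g(v_0)|J|$. This exceeds the right side, because $n\Lambda^{3/2}/y\to0$.

Otherwise put
$$k=\Big\lfloor\frac{4y^2}{n\nu^2\Gamma_y^2}\Big\rfloor,\qquad q=\frac{|J|}{kn}.$$
Then $k\to\infty$, $q\to\infty$, and $\gamma_k\sim\Gamma_y$ by Lemma 2.2. Remove length $2n$ from each end of the clock interval $a(J)$. What remains contains at least $(1-\delta-o(1))q$ consecutive groups of $k+1$ clock periods.

In each group, place a nearly optimal chain on the first $k$ periods, and leave the last period empty. Let $I$ denote the first $k$ periods. If $|\hat I|\le2|I|$, Lemma 4.3(b) gives the chain an excess of at least
$$(1-o(1))\,\nu\Gamma_y\sqrt{kn}-C\mathcal P(I)=(2-o(1))\,y-C\mathcal P(I).$$
At most $\delta q$ groups violate $|\hat I|\le2|I|$, and in those we use $\mathcal E\ge0$. Each empty period subtracts $(1+o(1))y$.

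Map the union of the chains into $A$ by $\iota$, and apply Lemma 4.2 to the span of all the groups. The enlargement subtracts $O(y)$. The bracket in Lemma 4.2, divided by $n$, is at least
$$(1-3\delta-o(1))\,qy-C\mathcal P(a(J)).$$
Since $qy\sim\nu^2\Gamma_y^2|J|/(4y)$, this proves (4.2).

Sum over the blocks. In the second alternative each clock period is charged a bounded number of times, and in the first none need be charged. We obtain
$$\int_0^{\hat\tau}e^{-\lambda t}R\,\mathbf 1_{\{V\in O\}}dt\ge(1-5\delta)\,n\int_0^{\tau^\circ}e^{-\lambda t}\Big(\frac{p\nu^2\,\Gamma(x^2/n)^2}{4x}\mathbf 1_{O_n}\Big)(V_t^\circ)\,dt-Cn\mathcal P .$$
Divide by $e_n$, and apply Lemma 2.4 and Fatou's lemma.

In case (i), $\Gamma(x^2/n)\sim\Gamma(1/n)$ uniformly. We get the bound $\kappa$ by letting $\delta\to0$ and $v_0\to0$ and removing the localization.

In case (iii), the mass of the integrand concentrates at $f$, and
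$$\int_{O_n}\frac{\Gamma(x^2/n)^2}{x}\,dv\ge\tfrac12(1-O(\delta))\,\Sigma_2,$$
with an absolute implied constant. Continuity of the occupation density gives the bound $(p\nu^2G)(f)/8$. ∎

#### 4.2.2. Case (ii)

Here the loss comes from the many short spells of insurance near the buy level. We show that any strategy with small regret must contain them.

***Proof of Proposition 4.1(2) in case (ii).*** Take $w_b$ interior to $\mathcal K'$, fix a small $\delta>0$, and let $s\in[n^{1-\delta},n^\delta]$.

**Step 1: good cells.** Apply the transformation (2.6) to $V^\circ$, and again call the result $Z$. Starting at its first zero, divide time into cells, in each of which the local time of $Z$ at $0$ grows by $\delta\sqrt s$. Call a cell *good* if it lasts at most $\Theta s$ and contains, in this order:

- an interval of length $s/\Theta$ on which $Z<-\sqrt s/\Theta$;
- an interval of length $(1+\delta)s$ on which $Z>\sqrt s/\Theta$;
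- another interval of the first kind.

Under Wiener measure the cells are independent and identically distributed. By scaling, the probability that a cell is good does not depend on $s$. As $\Theta\to\infty$, it tends to the probability that the cell contains a positive excursion longer than $(1+\delta)s$, namely
$$1-\exp\big(-\delta/\sqrt{2\pi(1+\delta)}\big).$$
Fix $\Theta$ so that it is at least $(1-\delta)\delta/\sqrt{2\pi}$.

Let $\mathcal M(s)$ be the discounted number of good cells ending before $\tau^\circ$. Let $\Omega_n$ be the event of Lemma 4.3 with parameter $2\Theta$. The law of large numbers, equivalence of measures, Lemma 2.4 and Fatou's lemma give
$$\liminf\ \inf_s\ \sqrt s\;\mathbf E[\mathcal M(s)\mathbf 1_{\Omega_n}]\ge\frac{(1-\delta)\,\nu(w_b)}{\sqrt{2\pi}}\ \mathbf E\int_0^{\tau^\circ}e^{-\lambda t}\,d\ell^{w_b}_t. \tag{4.3}$$
On the right, $\tau^\circ$ refers to $W^*$. The bound is uniform in $s$ because it holds along every sequence $s=s_n$ in the stated range.

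**Step 2: most good cells contain a separate spell.** A *cut* is an interval $[2jn,(2j+2)n)$ that is disjoint from $A$ and on which $V<w_b$. A *segment* is the interval between two consecutive cuts. These definitions do not involve $s$. Distinct segments $J$ have enlargements $J^+$ with disjoint interiors, and $J^+\cap A=J\cap A$.

By Lemma 4.3(a), on the three intervals of a good cell, $g(V)$ has the sign of $Z$ and $|g(V)|\ge\sqrt s/C$.

If $A$ occupies measure less than $s$ in the positive interval, the regret there is at least $s^{3/2}/C$.

If a negative interval contains no cut, then $A$ meets every double period inside it. Lemma 4.2 then gives $\int D\,dt\ge s/C$ over this interval. Where $g<0$, we have
$$R\ge pD-\lambda\mathbf 1_A\ge|g|D/x .$$
So again the regret is at least $s^{3/2}/C$.

Hence at most $Cn\Lambda^3s^{-3/2}=o(s^{-1/2})$ good cells have either defect. Every other good cell contains a segment $J$ with
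$$s\le|J\cap A|\le|J|\le\Theta s,$$
and $V=w_b+o(1)$ on $J^+$. Let $\mathcal S$ be the set of segments that arise in this way for some $s$.

**Step 3: the cost of a segment.** Let $J\in\mathcal S$ and $s_J=|J\cap A|$. Choose $I$ in the interior of $a(J)$, with endpoints in the grid of Lemma 4.3(b) and within $n^2$ of those of $a(J)$. Then $\hat I\subset J$ and $|\hat I|\le2\Theta|I|$.

Write $|I|=(k-1+\rho)n$. Since $k\ge n^{-\delta}/2$, we have $\gamma_k\sim\Gamma(s_J/n)$ and $\sqrt\Lambda=o(\gamma_k)$. By Lemma 4.3(b), there is a separated $S\subset J\cap A$ with
$$\sum_Sx(V)-\frac1n\int_{J\cap A}x(V)\,dt\ge(1-\rho)(f-w_s)+(\sqrt\rho-o(1))\,\nu(w_b)\psi_n(s_J)-C\mathcal P(I).$$
The rounding error $O(n)$ has been absorbed in the $o(1)$ term.

Now $\psi_n(s_J)\to0$ and $1-\sqrt\rho\le1-\rho$. So the first term on the right more than compensates for the factor $\sqrt\rho$. Lemma 4.2 gives
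$$\int_{J^+}R\,dt\ge(1-o(1))\,n\,(p\nu)(w_b)\,\psi_n(s_J)-Cn\mathcal P(I).$$

**Step 4: summing over scales.** As $\Gamma$ is non-decreasing,
$$\psi_n(s_J)\ge\int_{n^{1-\delta}}^{n^\delta}\mathbf 1_{\{s\le s_J\}}\frac{\Gamma(s/n)}{2\sqrt s}\,ds .$$
Sum over $J\in\mathcal S$ and use Step 2. This yields
$$\mathcal R(O)\ge(1-o(1))\,n\,(p\nu)(w_b)\int_{n^{1-\delta}}^{n^\delta}\Big(\sqrt s\,\mathbf E[\mathcal M(s)\mathbf 1_{\Omega_n}]-o(1)\Big)\frac{\Gamma(s/n)}{2s}\,ds-o(e_n).$$
The integral of $\Gamma(s/n)/s$ over this range is at least $(1-O(\delta))\Sigma_1$, with an absolute implied constant. Apply (4.3), let $\delta\to0$, and remove the localization. The resulting constant is $(p\nu^2G)(w_b)/(2\sqrt{2\pi})=\kappa$. ∎

### 4.3. The main theorem and special cases

***Proof of Theorem 2.1.*** The upper bounds are Proposition 3.1.

For the lower bounds, choose strategies within $\varepsilon$ of optimal, and note that $\varepsilon=o(d_m+e_n)$. Lemma 2.3 and Proposition 3.1 give
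$$\mathcal R(\mathbb R)\le\Phi(w)-\Phi_{m,n}(w)+C\varepsilon=O(d_m+e_n).$$
Pass to a subsequence along which $d_m/e_n$ converges in $[0,\infty]$. If the limit is $\infty$, use Proposition 4.1(1). If it is $0$, use Proposition 4.1(2).

Otherwise both parts apply, which settles case (i). In cases (ii) and (iii), apply part (2) to a small neighbourhood of $w_b$ or $f$. Apply part (1) to the rest of $(w_b,f\wedge w_s)$. The two regrets add, and shrinking the neighbourhood gives the result. ∎

Taking $m=0$ gives ordinary term insurance.

**Corollary 4.4.** *Under the assumptions of Theorem 2.1, $\Phi(w)-\Phi_{0,n}(w)\sim\kappa e_n$ in all three cases, and the strategy (3.1) attains this loss to leading order.*

Deferral lowers the premium. For short contracts, this saving does not pay for even a very short wait.

**Corollary 4.5.** *Under the same assumptions, let $j=2,\ 5/2,\ 4$ in cases (i), (ii), (iii), respectively. If $m+n\to0$ and $m/(n^2\log^j(1/n))\to\infty$, then*
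$$\Phi_{0,n}(w)-\Phi_{m,n}(w)\sim\alpha\sqrt{m\log(1/m)}>0 .$$

*Proof.* The hypothesis gives $e_n=o(d_m)$. Subtract the two instances of Theorem 2.1. ∎

**Remark.** Overlapping policies are essential. Suppose $m=0$ and purchases are allowed only at multiples of $n$. Then $D_{t+n/2}$ is known at time $t$ throughout the first half of each period. The proof in Section 4.1, restricted to these times and with $n/2$ in place of $m$, gives a loss of at least $\sqrt{n\log(1/n)}/C$. This is much larger than $e_n$.

## 5. Summary and conclusions

We determined the leading cost of short, irreversible, deferred term contracts in the bequest goal problem with consumption and risky investment. The strategy keeps the investment rule for instantaneous insurance, adds a margin of about $\nu\sqrt{m\log(1/m)}$, and buys only the current shortfall.

The cost of the term arises in a different place in each regime:

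- If insurance is always wanted, it accumulates at all wealth levels and has order $n\log^{3/2}(1/n)$.
- If $c<rf$ and the buy level is positive, it comes from repeated entry and exit at that level and has order $n\log^{7/4}(1/n)$.
- If $c>rf$, it comes from wealth just below the goal and has order $n\log^{5/2}(1/n)$.

The results are asymptotic, and we give no error bound for a particular contract length. We have not treated $c=rf$ or negative net consumption. In case (i), the constant remains undetermined within a factor of two when $d_m$ and $e_n$ are comparable. The theorem is stated through $\Gamma$ itself, and does not use or assert convergence of $\Gamma(s)/\log^{3/4}s$.

## Appendix

**Proof of Lemma 2.2.** A *lower layer* is a subset of the unit square that contains every point below and to the left of any of its points. Give independent fair signs to $N$ independent uniform points in the square. Let $\mathsf U_N$ be the expected maximum, over lower layers, of the sum of the signs in the layer. The up-right matching theorem, in its dual form given by Hall's theorem, states that
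$$\mathsf U_N\asymp\sqrt N\log^{3/4}N .$$
The lower bound is due to Shor (1986). The upper bound is due to Rhee and Talagrand (1988) and Leighton and Shor (1989).

**Step 1: the order of $\gamma_k$.** Let $\hat\gamma_k$ be defined like $\gamma_k$, with each $u_j$ restricted to multiples of $1/k$. The Brownian modulus of continuity gives $0\le\gamma_k-\hat\gamma_k\le C\sqrt{\log k}$ for $k\ge2$. Place independent standard normal variables in the cells of a $k\times k$ grid. Then $k\hat\gamma_k$ is the expected maximum of their sum over lower layers made of cells.

First take $N=k^4$. Given the points, the sums of signs in the cells are independent. The number of points in a cell has mean $k^2$ and variance at most $k^2$. By the $L^1$ Berry–Esseen theorem, the sums can be coupled with $k$ times independent standard normal variables, with expected error at most $C$ per cell. Hence $k^2\hat\gamma_k\le\mathsf U_N+Ck^2$, which gives the upper bound.

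Next take $N=\lceil k^2\log k\rceil$. Except with probability $k^{-3}$, every cell holds at most $C\log k$ points. Any lower layer differs from one made of cells in at most $2k$ cells. By Jensen's inequality, the expected maximum increases if we replace each sign by $\sqrt{\pi/2}$ times a standard normal variable. It increases again if we raise each cell variance to $C\log k$. Thus
$$\mathsf U_N\le Ck\sqrt{\log k}\;\hat\gamma_k+Ck\log k,$$
which gives the lower bound.

**Step 2: comparing scales.** The sequence $\sqrt k\gamma_k$ is non-decreasing. Split $il$ Brownian motions into $l$ consecutive groups of size $i$. Confining the $q$th group to $[(q-1)/l,q/l]$ shows that $\gamma_{il}\ge\gamma_i$. Therefore
$$\gamma_i\le(1+o(1))\gamma_k\qquad\text{whenever } i/k\to0. \tag{A.1}$$

In the other direction, for $il\ge2$,
$$\gamma_{il}\le\gamma_i+\gamma_l+C\sqrt{\log(il)}. \tag{A.2}$$
By Step 1, it suffices to prove this with positions restricted to multiples of $1/(il)$. Let $v_q$ be the first position in group $q$, and put $v_{l+1}=1$. For $j$ in group $q$, write
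$$B_j(u_j)=B_j(v_q)+(B_j(u_j)-B_j(v_q)).$$
The sum of the first terms has expected maximum at most $\sqrt{il}\,\gamma_l$.

Apply Gaussian concentration and a union bound over the groups and the pairs of grid positions. In every group, the second terms then add up to at most
$$(\gamma_i+\zeta)\sqrt{i(v_{q+1}-v_q)},$$
where $\zeta\ge0$ is a single random variable with $\mathbf E\zeta\le C\sqrt{\log(il)}$. Since $\sum_q\sqrt{v_{q+1}-v_q}\le\sqrt l$, this proves (A.2).

Finally, take $l=\lceil\log^3k\rceil$. For $l^2\le j\le k\log^2k$, put $i=\lceil j/l\rceil$. By (A.1), (A.2) and Step 1, uniformly in $j$,
$$\gamma_j\le\sqrt{il/j}\;\gamma_{il}\le(1+o(1))\gamma_k .$$
For $j<l^2$, Step 1 gives $\gamma_j=o(\gamma_k)$. Hence $\Gamma(k\log^2k)/\gamma_k\to1$. ∎

## References

R. Aïd, S. Federico, H. Pham and B. Villeneuve. Explicit investment rules with time-to-build and uncertainty. *J. Econ. Dyn. Control*, 51:240–256, 2015.

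E. Bayraktar and M. Egami. The effects of implementation delay on decision-making under uncertainty. *Stochastic Process. Appl.*, 117:333–358, 2007.

E. Bayraktar, S. D. Promislow and V. R. Young. Purchasing life insurance to reach a bequest goal. *Insurance Math. Econom.*, 58:204–216, 2014.

E. Bayraktar, S. D. Promislow and V. R. Young. Purchasing term life insurance to reach a bequest goal: time-dependent case. *N. Am. Actuar. J.*, 19:224–236, 2015.

E. Bayraktar, S. D. Promislow and V. R. Young. Purchasing term life insurance to reach a bequest goal while consuming. *SIAM J. Financial Math.*, 7:183–214, 2016.

B. Bruder and H. Pham. Impulse control problem on finite horizon with execution delay. *Stochastic Process. Appl.*, 119:1436–1469, 2009.

X. Cheng, F. Otto and M. Palmieri. Asymptotics of a planar isoperimetric problem with a white-noise volume term. arXiv:2609.08726, 2026.

B. Hajek. Mean stochastic comparison of diffusions. *Z. Wahrsch. Verw. Gebiete*, 68:315–329, 1985.

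K. Janeček and S. E. Shreve. Asymptotic analysis for optimal investment and consumption with transaction costs. *Finance Stoch.*, 8:181–206, 2004.

T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 9:161–187, 1989.

Y. Li and L. Zhang. Achieving a given financial goal with optimal deferred term insurance purchasing policy. arXiv preprint, January 2023.

X. Liang and V. R. Young. Reaching a bequest goal with life insurance: ambiguity about the risky asset's drift and mortality's hazard rate. *ASTIN Bull.*, 50:187–221, 2020.

F. Otto, M. Palmieri and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.

D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*, third edition. Springer, 1999.

W. T. Rhee and M. Talagrand. Exact bounds for the stochastic upward matching problem. *Trans. Amer. Math. Soc.*, 307:109–125, 1988.

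S. F. Richard. Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model. *J. Financ. Econ.*, 2:187–203, 1975.

P. W. Shor. The average-case analysis of some on-line algorithms for bin packing. *Combinatorica*, 6:179–200, 1986.

A. F. Veinott and H. M. Wagner. Optimal capacity scheduling, I. *Oper. Res.*, 10:518–532, 1962.

V. R. Young. Optimal investment strategy to minimize the probability of lifetime ruin. *N. Am. Actuar. J.*, 8(4):106–126, 2004.
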